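# A Logarithmic Threshold for the Regularization of Recursive Gauss–Newton Algorithms

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Recursive algorithms of Gauss–Newton type are studied when the information matrix may be singular and a term $\delta(t)I$ is added to its estimate. The observations come from a stable linear system, possibly depending on the estimate, driven by bounded i.i.d. noise. Let $\gamma(t)$ be the gain and $\tau(t)$ its partial sum.

For a class of gains containing $t^{-\alpha}$, $0<\alpha<1$, and $\kappa/t$, $\kappa>1$, and for eventually monotone $\delta/\gamma$, convergence of the criterion to a critical value can be guaranteed if and only if $\delta(t)/(\gamma(t)\log\tau(t))\to\infty$. The guarantee concerns realizations that stay in the region of regularity with bounded observations. Necessity is proved by two least squares examples. One of them refutes an assertion made without proof by Ljung (1975).

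## 1. INTRODUCTION

Many recursive identification methods have the form

$$\theta(t)=\theta(t-1)+\gamma(t)R(t)^{-1}\psi(t)\varepsilon(t), \tag{1.1a}$$

$$R(t)=R(t-1)+\gamma(t)\left[\psi(t)\psi(t)^T+\delta(t)I-R(t-1)\right]. \tag{1.1b}$$

Here $\varepsilon$ is a prediction error and $\psi$ is typically the gradient of the predictor. With a forgetting factor, the extended Kalman filter for a constant parameter and the online natural gradient method are of the same kind; see Bertsekas (1996) and Ollivier (2017).

Ljung (1975), Section 4.3, observed that his theorems do not apply directly when $\delta=0$ and the information matrix $G(\theta)=E\psi\psi^T$ is singular. He offered two remedies. One is a constant $\delta>0$; a uniform lower bound on $R$ then became a standard assumption, cf. Ljung and Söderström (1983). The other is his condition (4.27), that the correction belongs to the range of $G(\theta)$. He asserted, omitting the proof, that this keeps the steps under control. For (1.1) the range condition holds automatically, so no regularization would be needed at all.

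Later work has allowed the regularization to vanish slowly. For independent data, Cénac, Godichon-Baggioni and Portier (2020) prove that the criterion converges and that its gradient tends to zero along a subsequence. They use gain $t^{-\alpha}$ and regularization $t^{-\beta}$ with $\beta<\alpha-1/2$, in a variant with an unweighted matrix average. Boyer and Godichon-Baggioni (2020) and Leluc and Portier (2020) treat more general matrix gains under conditions which imply $\sum\gamma(t)^2|R(t)^{-1}|^2<\infty$. Godichon-Baggioni and Tarrago (2023) show that an unregularized stochastic Newton algorithm may fail to converge in quadratic mean. For a constant forgetting factor, wind-up and bursts under poor excitation are well known; see Fortescue, Kershenbaum and Ydstie (1981) and Anderson (1985).

This paper determines how far the regularization in (1.1) can be reduced. For $\gamma(t)=t^{-\alpha}$ the threshold is $t^{-\alpha}\log t$. For $\gamma(t)=\kappa/t$, $\kappa>1$, it is $t^{-1}\log\log t$. The main point is the lower bound. A regularization that makes all steps tend to zero may still be insufficient, and no constant in front of the logarithm is large enough for every problem.

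Section 2 describes the algorithm, and Section 3 contains the theorems. They are combined in Section 4 and discussed in Section 5. The longer proofs are given in the appendices.

## 2. THE ALGORITHM

Let $\theta(t)\in\mathbb R^n$, and let the observations $\varphi(t)\in\mathbb R^m$ be generated by

$$\varphi(t)=A(\theta(t-1))\varphi(t-1)+B(\theta(t-1))e(t). \tag{2.1}$$

The matrix $\psi(t)$ has one column, and the vector $\varepsilon(t)$ one entry, for each output. Both are fixed linear functions of $\varphi(t)$. A bar denotes quantities obtained with $\theta$ frozen, and

$$f(\theta)=\lim_{t\to\infty}E\,\bar\psi(t)\bar\varepsilon(t).$$

### Assumptions on the algorithm

A *problem* consists of the data above, a set $D\subset\mathbb R^n$, and deterministic initial values $\theta(0)\in D$ and $\varphi(0)$. It is required to satisfy:

**I.1** The $e(t)$ are bounded, independent and identically distributed.

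**I.2** On $D$, the matrices $A$ and $B$ are bounded and Lipschitz continuous, and $|A(\theta)^k|\le C\rho^k$ with $0<\rho<1$.

**I.3** There is a bounded function $V$ on $D$, the criterion, such that
$$|V(\theta')-V(\theta)+f(\theta)^T(\theta'-\theta)|\le C|\theta'-\theta|^2,\qquad \theta,\theta'\in D.$$

**I.4** The set $Z$ of critical values has empty interior. Here $Z$ consists of all limits of $V(\theta_k)$ with $\theta_k\in D$ and $f(\theta_k)\to0$.

Condition I.3 is the gradient condition $f=-\nabla V$, (4.31) in Ljung (1975). For compact $D$ and smooth $V$, I.4 follows from Sard's theorem.

The sequences $\gamma$ and $\delta$ are deterministic, and throughout the paper they satisfy:

**II.1** $0<\gamma(t)<1$, $\gamma(t)$ decreases to zero, and $\tau(t)=\sum_{s=1}^t\gamma(s)\to\infty$.

**II.2** $\Delta(t)=1/\gamma(t)-1/\gamma(t-1)$ is bounded.

**II.3** $\delta(t)\ge0$ is bounded, and $R(0)=r_0I$ with $r_0>0$.

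Introduce the weights and the forgetting factors

$$w(t)=\frac{\gamma(t)}{\prod_{s=1}^t(1-\gamma(s))},\qquad \lambda(t)=\frac{w(t-1)}{w(t)}=1-\gamma(t-1)(1-\Delta(t)).$$

By II.1 and II.2, $|1-\lambda(t)|+|1-1/\lambda(t)|\le C\gamma(t)$. The matrix $S=R/\gamma$ obeys

$$S(t)=\lambda(t)S(t-1)+\psi(t)\psi(t)^T+\delta(t)I.$$

Hence $S(t)\ge\mu(t)I$, where

$$\mu(t)=\lambda(t)\mu(t-1)+\delta(t),\qquad \mu(0)=r_0/\gamma(0). \tag{2.2}$$

Note that $w\mu$ is nondecreasing and that $\gamma\mu$ is bounded. In this notation, the summability condition of Section 1 is guaranteed by $\sum\mu(t)^{-2}<\infty$.

The property to be studied is

$$\theta(t)-\theta(t-1)\to0,\qquad V(\theta(t))\text{ converges},\qquad \liminf_{t\to\infty}|f(\theta(t))|=0. \tag{C}$$

It implies that the limit of $V(\theta(t))$ lies in $Z$. Let $\Omega_D$ be the event that $\theta(t)\in D$ for all $t$ and $\sup_t|\varphi(t)|<\infty$. The pair $(\gamma,\delta)$ is called *safe* if, for every problem, (C) holds w.p.1 on $\Omega_D$.

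## 3. MAIN THEOREMS

### 3.1. Convergence

**Theorem 1.** *The pair $(\gamma,\delta)$ is safe if either*

*a) $\sup_t w(t)<\infty$, or*

*b) $\mu(t)/\log\tau(t)\to\infty$.*

The proof is given in Appendix A. No rank condition on $G$ is imposed. Case a) covers $\gamma(t)=1/(t+2)$ with $\delta=0$.

### 3.2. A lower bound for the regularization

Let $\theta\in\mathbb R^2$ and $x=\theta_2-\theta_1$. Consider the predictor and the data

$$\begin{aligned}\hat y(\theta)&=c_*\left(\cos\theta_1,\ \sin\theta_1,\ x^2/2,\ 12x^4\right)^T,\\ y(t)&=c_*\left(\cos u(t),\ \sin u(t),\ v(t),\ -1\right)^T.\end{aligned} \tag{3.1}$$

The $u(t)$ are uniform on $[0,2\pi]$, the $v(t)$ are symmetric signs, and all are independent. Take $\varepsilon(t)=y(t)-\hat y(\theta(t-1))$ and $\psi(t)=\hat y'(\theta(t-1))^T$. Then (1.1) is the Gauss–Newton method for

$$V(\theta)=\tfrac12E|y-\hat y(\theta)|^2=\tfrac12c_*^2\left[3+x^4/4+(1+12x^4)^2\right].$$

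This is a problem in the sense of Section 2, with $A=0$, $e=(1,\cos u,\sin u,v)^T$ and $D=\{|x|\le1\}$. The criterion is convex. Its stationary points form the line $x=0$.

**Theorem 2.** *Put $\nu(t)=\max_{s\le t}\mu(s)$, and assume that*

$$\limsup_{t\to\infty}\Delta(t)<1,\qquad \inf_t\mu(t)>0,\qquad \liminf_{t\to\infty}\frac{\nu(t)}{\log\tau(t)}<\infty .$$

*Take $c_*=10^{-2}(\inf\mu)^{1/2}$ in (3.1), and any $\theta(0)\in D$. Then $\theta(t)\in D$ for all $t$, and there is a constant $\eta>0$ such that, w.p.1, $|x(t)|>\eta$ infinitely often. In particular, (C) fails w.p.1.*

The proof is given in Appendix B. The mechanism is as follows. While $x$ is small, $S$ receives little information in the $x$-direction and forgets what it had. The gain in that direction returns to the order $1/\mu$. Through the regularizing term, the noise in $\theta_1$ keeps pushing $x$ away from zero. In each unit of the time $\tau$ there is then a chance of roughly $e^{-C\eta\mu}$ that $|x|$ reaches $\eta$. For small $\eta$ these chances are not summable. A similar balance governs the cooling schedules of Hajek (1988).

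### 3.3. Little or no regularization

When $\mu(t)\to0$, failure occurs already for a correctly specified scalar model. Let

$$y(t)=\cos\theta_0+v(t),\qquad \theta_0=0,\qquad \hat y(\theta)=\cos\theta, \tag{3.2}$$

where the $v(t)$ are independent and uniform on $[-\sigma,\sigma]$, with any $\sigma>0$. Define $\varepsilon$ and $\psi$ as in Section 3.2. This is a problem with $A=0$, $D=\mathbb R$ and $V(\theta)=(1-\cos\theta)^2/2$.

**Theorem 3.** *Assume that $\lambda(t)\le1$ for large $t$, that $\mu(t)\to0$, and that $\sin\theta(0)\ne0$. For (3.2) there is a constant $\eta=\eta(\sigma)>0$ such that, w.p.1,*

$$|V(\theta(t))-V(\theta(t-1))|>\eta\quad\text{infinitely often.}$$

*In particular, the steps do not tend to zero.*

The proof is given in Appendix C. The theorem applies with $\delta=0$ and, for instance, $\gamma(t)=(t+2)^{-3/4}$. Since the range condition holds, the assertion following (4.27) in Ljung (1975) is false for gains that are admissible in that report. His results with constant $\delta>0$ are not affected.

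## 4. THE THRESHOLD

**Corollary.** *i) Assume that $\limsup\Delta(t)<1$ and that $\delta(t)/\gamma(t)$ is eventually monotone. Then $(\gamma,\delta)$ is safe if and only if*

$$\frac{\delta(t)}{\gamma(t)\log\tau(t)}\to\infty. \tag{4.1}$$

*ii) Assume that $\delta=0$ and that $w$ is eventually monotone. Then $(\gamma,0)$ is safe if and only if $w$ is bounded.*

*Proof.* In i), $1-\lambda(t)$ eventually lies between two positive multiples of $\gamma(t)$. Put $L=\delta/\gamma$. Then (2.2) reads $\mu(t)=\lambda\mu(t-1)+(1-\lambda)\tilde L(t)$, where $\tilde L$ is within constant factors of $L$.

The indices $s$ with $\tau(t)-1<\tau(s)\le\tau(t)$ carry a weight in this average that is bounded away from zero. Thus (4.1) implies $\mu/\log\tau\to\infty$, and Theorem 1 applies.

Suppose that (4.1) fails. If $L\to0$, then $\mu\to0$ and Theorem 3 applies. Otherwise $\liminf L>0$ by monotonicity, so $\inf\mu>0$. Monotonicity also gives $\nu(t)\le C(1+L(t))$, and Theorem 2 applies.

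In ii), $\mu=\mu(0)w(0)/w$. Use Theorem 1 if $w$ is bounded and Theorem 3 if it is not. □

For the usual gains, with the time origin shifted so that $\gamma<1$ and with $\delta/\gamma$ eventually monotone, the result is:

| Gain | Safe exactly when |
|---|---|
| $t^{-\alpha}$, $0<\alpha<1$ | $t^\alpha\delta(t)/\log t\to\infty$ |
| $\kappa/t$, $\kappa>1$ | $t\,\delta(t)/\log\log t\to\infty$ |
| $\kappa/t$, $0<\kappa\le1$ | always, including $\delta=0$ |

In the first row, $\delta(t)=t^{-\beta}$ with $\beta\ge0$ is safe exactly when $\beta<\alpha$.

## 5. SUMMARY AND CONCLUDING REMARKS

The range condition does limit the size of the steps, but only relative to the information retained in $S$. With bounded weights this is enough. For the gains in part i) of the Corollary, the retained information must be kept above every multiple of $\log\tau$.

The results have the following limits.

- Theorem 1 does not establish that the estimates stay in $D$, and projections are not treated.
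- Property (C) does not say that every cluster point is stationary. It does give convergence to the set of minimizers when $D$ is compact and every stationary point in $D$ minimizes $V$.
- The model in Theorem 2 has several outputs and does not contain the true system. Whether the logarithm is also needed for correctly specified models is left open.

## APPENDICES

### Notational conventions

The letters $c$ and $C$ denote positive constants that may change from line to line. Matrices carry the Frobenius norm. The $\sigma$-algebra $\mathcal F_t$ is generated by the noise up to time $t$, and $E_t=E[\,\cdot\mid\mathcal F_t]$. Other symbols are local to each appendix.

## APPENDIX A. Proof of Theorem 1

We use the Poisson equation, as in Benveniste, Métivier and Priouret (1990), and a telescoping estimate of the kind familiar from least squares theory, cf. Lai and Wei (1982). Lemma A.1 connects the two when $G$ is singular.

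Fix $K\ge|\varphi(0)|$. Let $T$ be the first time that $\theta(t)\notin D$ or $|\varphi(t)|>K$. For $t\ge T$, keep $\theta(t)=\theta(T-1)$ and continue the other recursions. In this modified algorithm $\varphi$ and $R$ are bounded by constants. It suffices to prove (C) on $\{T=\infty\}$.

Put $P=S^{-1}$, $k=P\psi$ and

$$d(t)=\operatorname{tr}\left[P(t-1)/\lambda(t)-P(t)\right].$$

In both cases of the theorem $\inf\mu>0$. We have $c\gamma I\le P\le I/\mu$ and $|\theta(t)-\theta(t-1)|\le C|k(t)|$. Since $\lambda S(t-1)\le S(t)-\psi\psi^T$,

$$P(t-1)/\lambda(t)-P(t)\ge k(t)k(t)^T,\qquad |k(t)|^2\le d(t)\le C. \tag{A.1}$$

### The frozen system

Freeze $\theta\in D$ and start (2.1) at $\bar\varphi_0=\varphi$, with $\varphi$ in a bounded set. Define

$$u(\theta,\varphi)=\sum_{j\ge1}\left[E\bar\psi_j\bar\varepsilon_j-f(\theta)\right].$$

Put $z=(I-A)^{-1}B\,Ee$, $z_j=z+A^j(\varphi-z)$ and $\Gamma=B(\operatorname{Cov}e)^{1/2}$. Consider one output, with column $M\varphi$ and error $h^T\varphi$. Its contribution to $E\bar\psi_j\bar\varepsilon_j$ is

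$$M\Big[z_jz_j^T+\sum_{i=0}^{j-1}A^i\Gamma(A^i\Gamma)^T\Big]h. \tag{A.2}$$

By I.2, $|A(\theta)^j-A(\theta')^j|\le Cj\rho^j|\theta-\theta'|$. Hence $f$ and $u$ are bounded and Lipschitz continuous in $\theta$.

**Lemma A.1.** *For every $n\times n$ matrix $P$, with $C$ independent of $P$, $\theta$ and $\varphi$,*

$$|Pf(\theta)|^2+|Pu(\theta,\varphi)|^2\le C\sum_{j=1}^{m+1}E|P\bar\psi_j|^2 .$$

*Proof.* It is enough to treat one output. Put $L=PM$, and denote the sum on the right by $\beta^2$. We have

$$E|L\bar\varphi_j|^2=|Lz_j|^2+\sum_{i<j}|LA^i\Gamma|^2,\qquad z_{i+2}-z_{i+1}=A^i(z_2-z_1).$$

Therefore $|LA^i\Gamma|\le\beta$ and $|LA^i(z_2-z_1)|\le2\beta$ for $0\le i<m$.

Fix $\rho<\rho_1<1$. By the Cayley–Hamilton theorem, $A^i=\sum_{l<m}c_{il}A^l$, where the $c_{il}$ are entries of the $i$th power of the companion matrix of $A$. These companion matrices form a bounded set and have spectral radii at most $\rho$. Thus $|c_{il}|\le C\rho_1^i$, uniformly on $D$. It follows that

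$$|LA^i\Gamma|\le C\rho_1^i\beta,\qquad |L(z_j-z)|\le C\rho_1^j\beta,\qquad |Lz|\le C\beta .$$

By (A.2), $|Pf|\le C\beta$ and $|P(E\bar\psi_j\bar\varepsilon_j-f)|\le C\rho_1^j\beta$. Sum over $j$. □

Write $f_t=f(\theta(t))$, $u_t=u(\theta(t),\varphi(t))$ and $V_t=V(\theta(t))$. Put

$$q_t=P(t)f_t,\qquad b_t^2=|q_t|^2+|P(t)u_t|^2,\qquad X_t=\sum_{j=1}^{m+1}|P(t)\bar\psi_j|^2 .$$

In $X_t$ the system is frozen at $\theta(t)$, started at $\varphi(t)$, and driven by $e(t+1),e(t+2),\dots$. Thus $X_t$ is $\mathcal F_{t+m+1}$-measurable. We claim that

$$b_t^2\le CE_tX_t,\qquad X_t\le C/\mu(t)^2,\qquad X_t\le C\sum_{i=1}^{m+1}d(t+i). \tag{A.3}$$

The first bound is Lemma A.1, and the second is immediate. For the third, let $j\le m+1$. Then $|\bar\varphi_j-\varphi(t+j)|\le C\sum_{i\le j}|k(t+i)|$. By (A.1), $P(t)$ is a bounded multiple of $P(t+j)$ plus a matrix of norm at most $C\sum_{i\le j}d(t+i)$. Hence

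$$|P(t)\bar\psi_j|\le C\sum_{i\le j}\big(|k(t+i)|+d(t+i)\big),$$

and (A.1) gives the claim.

### The descent relation

By the definition of $u$,

$$\xi_t=\psi(t)\varepsilon(t)-f_{t-1}+u(\theta(t-1),\varphi(t))-u_{t-1}$$

is a bounded martingale difference. Let $t<T$. We have $P(t)-P(t-1)=(1/\lambda-1)P(t-1)+O(d(t))$, so I.3 gives

$$V_t-V_{t-1}=-q_{t-1}^T\psi(t)\varepsilon(t)+O\big(d(t)+\gamma(t)|q_{t-1}|\big).$$

Moreover,

$$\begin{aligned}q_t^Tu_t-q_{t-1}^Tu(\theta(t-1),\varphi(t))={}&(f_t-f_{t-1})^TP(t)u_t+f_{t-1}^T[P(t)-P(t-1)]u_t\\&+q_{t-1}^T[u_t-u(\theta(t-1),\varphi(t))].\end{aligned}$$

The right side is $O\big(|k(t)|(b_t+b_{t-1})+d(t)+\gamma(t)b_{t-1}\big)$. For $U_t=V_t-q_t^Tu_t$ we obtain

$$U_t-U_{t-1}=-f_{t-1}^TP(t-1)f_{t-1}-q_{t-1}^T\xi_t+O\big(d(t)+\gamma(t)^2+b_{t-1}^2+b_t^2\big). \tag{A.4}$$

### Case a)

Since $d(t)=w(t)\operatorname{tr}[P(t-1)/w(t-1)-P(t)/w(t)]$, we have $\sum d(t)\le C$. Thus $E\sum b_t^2<\infty$ by (A.3).

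With $W=w/\gamma$ we have $W(t)-W(t-1)=w(t)$. Hence

$$\sum\gamma^2\le(\sup w)\sum\frac{W(t)-W(t-1)}{W(t)^2}<\infty .$$

The martingale and the error terms in (A.4) therefore have convergent sums. As $U_t$ is bounded, it converges, and $\sum\gamma(t)|f_t|^2<\infty$. Since $q_t\to0$ and $k(t)\to0$, (C) follows.

### Case b)

Now $q_t\to0$ and $k(t)\to0$ because $\mu\to\infty$. Let $I_j=\{t:j<\tau(t)\le j+1\}$, and let $I_j^+$ be $I_j$ together with the preceding index. Put $\mu_j=\inf\{\mu(t):\tau(t)\ge j-1\}$, so that $\mu_j/\log j\to\infty$.

Write $d(t)=\operatorname{tr}[P(t-1)-P(t)]+O(\gamma(t)/\mu(t-1))$ and sum. Together with (A.3), this gives the sure bounds

$$\sum_{I_j}d(t)\le C/\mu_j,\qquad \sum_{I_j^+}X_t\le C/\mu_j .$$

For $t\in I_j^+$ and a suitable $c$, the variables $Y_t=c\mu_j^2X_t$ lie in $[0,1]$ and have sum at most $C\mu_j$. Also $E_t\exp(\tfrac12E_tY_t-Y_t)\le1$. Multiply these inequalities along each residue class modulo $m+1$ and use Markov's inequality. Outside an event of probability $(m+1)e^{-\mu_j}$, we get $\sum E_tY_t\le C\mu_j$, and hence

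$$\sum_{I_j^+}b_t^2\le C_1/\mu_j. \tag{A.5}$$

Stop the martingale $\sum q_{t-1}^T\xi_t$ on $I_j$ just before $\sum|q_{t-1}|^2$ would exceed $C_1/\mu_j$. By the Azuma–Hoeffding inequality, its maximal modulus exceeds $\eta$ with probability at most $2e^{-c\eta^2\mu_j}$.

All these probabilities are summable in $j$, for each $\eta>0$. By the Borel–Cantelli lemma and (A.4), w.p.1 on $\{T=\infty\}$,

$$V_t-V_s\le-c\sum_{i=s+1}^t\gamma(i)|f_{i-1}|^2+o(1), \tag{A.6}$$

uniformly for $s\le t$ in $I_j^+$, as $j\to\infty$.

Let $\hat V_j$ be the value of $V_t$ at the end of $I_j$, and take $v\notin Z$. For some $\eta>0$, $|f|\ge\eta$ wherever $|V-v|\le\eta$. Suppose that $\hat V_{j-1}\le v<\hat V_j$ for a large $j$. Then (A.6) gives $V_t=v+o(1)$ throughout $I_j^+$. A second use of (A.6) gives $\hat V_j\le\hat V_{j-1}-c\eta^2+o(1)$, a contradiction.

Thus each $v\notin Z$ is crossed upwards only finitely often. By I.4, $\hat V_j$ converges. Then (A.6) shows that $V_t$ converges and that $\sum_{I_j}\gamma(i)|f_{i-1}|^2\to0$. This proves (C). □

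## APPENDIX B. Proof of Theorem 2

Replacing $\mu$ by $\mu/c_*^2$, we may take $c_*=1$ and $\mu\ge10^4$. Write $x=x(t-1)$ and $x'=x(t)$, and put $\mathbf e=(1,0)^T$ and $\mathbf n=(-1,1)^T$. Direct calculation gives

$$\psi\varepsilon=\zeta\,\mathbf e+(xv-bx^3)\mathbf n,\qquad S(t)=\mu(t)I+N(t)\mathbf e\mathbf e^T+J(t)\mathbf n\mathbf n^T .$$

Here $\zeta=\sin(u(t)-\theta_1(t-1))$ and $b=48.5+576x^4$. Further, $N(0)=J(0)=0$ and

$$N(t)=\lambda N(t-1)+1,\qquad J(t)=\lambda J(t-1)+x^2+2304x^6 .$$

Given the past, $\zeta$ and $v$ are independent and symmetric, and $E\zeta^2=1/2$. Also $\gamma(t)N(t)=1-\prod_{s=1}^t(1-\gamma(s))\to1$.

The Sherman–Morrison formula yields

$$x'=x+a(xv-bx^3)-a_1\zeta, \tag{B.1}$$

where

$$a=\frac1{J(t)+\tilde\mu},\qquad a_1=\frac{a\tilde\mu}{\mu+N},\qquad \tilde\mu=\frac{\mu(\mu+N)}{2\mu+N}\in[\mu/2,\mu].$$

Both gains are $\mathcal F_{t-1}$-measurable, and $a_1\le a\le1/5000$. For large $t$,

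$$c\gamma a\le a_1\le2\gamma. \tag{B.2}$$

For fixed $a\le1/5000$, the map $x\mapsto x+a(xv-bx^3)$ is increasing on $[-1,1]$. It moves each endpoint inwards by more than $a$. Thus $|x(t)|\le1$ for all $t$.

Let $0<\eta\le10^{-3}$; it will be chosen in Step 3. Take $t_0$ so large that, for $t\ge t_0$, (B.2) holds, $4\gamma\le\eta$, and $1/2\le\lambda\le1-c_0\gamma$. Here $c_0>0$ depends only on $\limsup\Delta$.

Let $T$ be the first $t\ge t_0$ with $|x(t)|>\eta$. We must prove that $T<\infty$ w.p.1. All sums below run over $t_0<t\le T$. For these $t$,

$$|x|\le\eta,\qquad |x'|\le2\eta,\qquad 48\le b\le49,\qquad J(t)\le\lambda J(t-1)+2x^2 .$$

Steps 1 and 2 show that a path which never leaves can spend little time with $J$ small. Step 3 shows that forgetting forces it to spend much time there. We use the notation

$$s=J(t-1)+\nu(t-1),\qquad \bar s=J(t-1)+\nu(t),\qquad s'=J(t)+\nu(t).$$

Note that $s'\le\bar s+2x^2$ and $s'a\ge1$.

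### Step 1

Let $F(x,s)=e^{-2\eta s}\cosh(sx)$. It is at most 1 for $|x|\le2\eta$. For $|x|\le\eta$, we have $-2\eta\le\partial_s\log F\le-\eta$.

Put $y=s'ax$, so that $|y|\ge|x|$. By symmetry of the noise,

$$E_{t-1}\cosh(s'x')\ge\cosh(s'x)\,e^{-bx^2|y|}\cosh y .$$

Convexity gives $\log\cosh y\ge|y|(\log\cosh x)/|x|\ge|xy|/3$. Since $b|x|\le1/12$, the right side above is at least $\cosh(s'x)e^{x^2/4}$. Consequently,

$$E_{t-1}F(x',s')\ge F(x,\bar s)e^{x^2/4-4\eta x^2}\ge F(x,\bar s)+\tfrac15x^2e^{-2\eta\bar s}.$$

Further,

$$F(x,s)-F(x,\bar s)\le\int_s^{\bar s}2\eta e^{-\eta r}dr\le2\left(e^{-\eta\nu(t-1)}-e^{-\eta\nu(t)}\right),$$

which is summable. As $F$ is bounded up to time $T$,

$$E\sum x^2e^{-2\eta\bar s}<\infty. \tag{B.3}$$

### Step 2

Let $\ell(x,\gamma)=\int_0^x\arctan(r/\gamma)\,dr$. This function is nonnegative and decreasing in $\gamma$. It satisfies $|\ell_x|\le\pi/2$ and $\ell_{xx}=\gamma/(\gamma^2+x^2)$.

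The centered part of (B.1) has modulus at most $|x|+2\gamma$. By (B.2), its variance is at least $ca^2(x^2+\gamma^2)$. On the range concerned, $\ell_{xx}\ge\gamma/(9(\gamma^2+x^2))$. Taylor's formula gives, with $\gamma=\gamma(t)$,

$$E_{t-1}\ell(x',\gamma)\ge\ell(x,\gamma(t-1))+c\gamma a^2-Cx^2 .$$

Use $a\ge1/(\bar s+1)$ and $e^{-2\eta s'}\ge e^{-2\eta\bar s}(1-4\eta x^2)$. The bounded process $e^{-2\eta(J(t)+\nu(t))}\ell(x(t),\gamma(t))$ then has conditional increments at least

$$e^{-2\eta\bar s}\left[\frac{c\gamma}{(\bar s+1)^2}-Cx^2\right]-C\left(e^{-2\eta\nu(t-1)}-e^{-2\eta\nu(t)}\right).$$

Together with (B.3), this proves

$$E\sum(\gamma+x^2)e^{-3\eta\bar s}<\infty. \tag{B.4}$$

### Step 3

Define

$$H(x,h,\gamma)=\log h+\log(1+z),\qquad z=h^{3/4}L,\qquad L=(x^2+\gamma^2h^2)^{1/2}.$$

Put $H_t=H(x(t),J(t)+5000,\gamma(t))\ge0$. We split the transition from $H_{t-1}$ to $H_t$ into four moves. From now on $h=J(t)+5000$ and $\gamma=\gamma(t)$, so that $a\le1/h$. Let $p=z/(1+z)$ and $\omega=x^2/L^2$, both evaluated at $(x,h,\gamma)$. The constants in the estimates of the four moves are absolute.

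*i) Replace $J(t-1)$ by $\lambda J(t-1)$, and $\gamma(t-1)$ by $\gamma$.* This does not increase $H$. If $J(t-1)\ge5000$, the term $\log h$ alone decreases by at least $c_0\gamma/2$.

*ii) Add the new information to $J$.* The logarithm of the second argument increases by at most $3x^2/h$. Since $\partial\log z/\partial\log h\le7/4$, the function $H$ increases by at most

$$(3+6p)\,x^2/h .$$

*iii) Replace $x$ by $xr$, where $r=1+a(v-bx^2)\in[1/2,3/2]$.* Write $z(r)$ for the value of $z$ at $xr$, and put $g(r)=\log(1+z(r))$. Then $g'(1)=p\omega$. On $[1/2,3/2]$ we have $g'\ge cp\omega$ and $z''\le4\gamma h^{7/4}$. Hence

$$g''=\frac{z''}{1+z}-(g')^2\le4\gamma h^{7/4}-cp^2\omega^2 .$$

Also $E(r-1)=-abx^2$ and $a^2\le E(r-1)^2\le2a^2$. The expected change of $H$ is therefore at most

$$-abx^2p\omega-ca^2p^2\omega^2+4\gamma h^{-1/4}.$$

*iv) Add $-a_1\zeta$ to the first argument.* Since $L_{xx}\le1/(\gamma h)$, the expectation of $L$ increases by at most $\gamma/h$. By concavity of the logarithm, the expected change of $H$ is at most $\gamma h^{-1/4}$.

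In all cases the total expected change is at most $C(\gamma+x^2)$.

Suppose now that $J(t-1)\ge K\nu(t)$, where $K\ge2$. Then $a\ge1/(2h)$ and $h\ge5000K$. We compare the term in ii) with the two negative terms in iii).

- If $|x|\le\gamma h$, the term in ii) is at most $9\eta\gamma$.
- If $|x|>\gamma h$, then $\omega\ge1/2$. The term in ii) and the first term in iii) add up to at most $(3-6p)x^2/h$. This is nonpositive if $p\ge1/2$.
- If $|x|>\gamma h$ and $p<1/2$, then $p\ge z/2\ge h^{3/4}|x|/2$. The second term in iii) is then at most $-cx^2h^{-1/2}$. For large $K$ it cancels $3x^2/h$.

In this region the total expected change is thus at most $\gamma(-c_0/2+5h^{-1/4}+9\eta)$. Fix $K$ large, depending only on $c_0$, and require $\eta\le c_0/72$. We have proved that

$$E_{t-1}H_t-H_{t-1}\le-\tfrac14c_0\gamma+C(\gamma+x^2)\mathbf 1\{J(t-1)<K\nu(t)\}. \tag{B.5}$$

By the assumption on $\nu$, there is $\beta>0$ such that $\tau(t)e^{-\beta\nu(t)}$ is unbounded. The sequence $\chi(t)=e^{-\beta\nu(t)}$ is nonincreasing, so $\sum_{t\ge1}\gamma(t)\chi(t)=\infty$.

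Require finally that $3\eta(K+1)\le\beta$. Then $\chi(t)\le e^{-3\eta\bar s}$ whenever the indicator in (B.5) equals one. Multiply (B.5) by $\chi(t)$ and sum, using $\chi(t)H_{t-1}\le\chi(t-1)H_{t-1}$ and $H\ge0$. By (B.4),

$$E\sum_{t_0<t\le T}\gamma(t)\chi(t)<\infty .$$

Hence $T<\infty$ w.p.1. This holds for every large $t_0$, with the same $\eta$. Property (C) would force $x(t)\to0$, so it fails w.p.1. □

## APPENDIX C. Proof of Theorem 3

Here $\psi(t)=-\sin\theta(t-1)$, and the algorithm is

$$\theta(t)=\theta(t-1)+k(t)\left[1-\cos\theta(t-1)+v(t)\right],\qquad k=a\psi,\qquad a=\frac1{\mu+J},$$

with $J(t)=\lambda J(t-1)+\psi(t)^2$ and $J(0)=0$. The quantities $\psi$, $J$, $a$ and $k$ at time $t$ are $\mathcal F_{t-1}$-measurable. Since the noise has a density, $\sin\theta(t)\ne0$ for all $t$, w.p.1. Since $w\mu$ is nondecreasing, $w\to\infty$.

It suffices to find $\eta_0=\eta_0(\sigma)>0$ such that $|k(t)|>\eta_0$ infinitely often, w.p.1. Indeed, at such times $\theta(t)$ is conditionally uniform on an interval of length at least $2\sigma\eta_0$. The function $V$ is periodic and has finite level sets in each period. For small $\eta$ it therefore changes by more than $\eta$ with conditional probability at least $1/2$. The conditional Borel–Cantelli lemma then gives the theorem.

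Put $K=2(2+\sigma)$. Take $t_0$ so large that $\lambda\le1$ and $\mu\le1$ for $t\ge t_0$. We show that, for small $\eta_0$, the event

$$\Omega_1=\{|k(t)|\le\eta_0\text{ for all }t\ge t_0\}$$

has probability zero.

### Step 1. The information $J$ cannot keep oscillating

Let $T\ge t_0$ be a stopping time. Let $T'$ be the first $t>T$ with $J(t)>2K+1$ or $|k(t)|>\eta_0$. For $T<t<T'$ we have $|\psi(t)|\le(2K+2)\eta_0$, and the step is at most $(2+\sigma)\eta_0$. If $\eta_0$ is small, these steps all take place within $C\eta_0$ of a single multiple of $\pi$.

Let $x$ be the signed distance to that multiple. Near an odd multiple the mean step points away from it. Near an even multiple its modulus is at most $Ca|\psi|^3$. Since $a\ge1/(2K+2)$,

$$E_{t-1}x(t)^2-x(t-1)^2\ge\tfrac13\sigma^2a^2\psi^2-Ca\psi^4\ge c\psi^2 .$$

Optional stopping gives

$$E\Big[\sum_{T<t<T'}\psi(t)^2\,\Big|\,\mathcal F_T\Big]\le C\eta_0^2, \tag{C.1}$$

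where $C$ depends only on $\sigma$.

A passage of $J$ from a value at most $K$ to a value above $2K$ requires $\sum\psi^2\ge K$. By (C.1), for small $\eta_0$, each such passage is completed with $|k|\le\eta_0$ throughout with conditional probability at most $1/2$. Hence, w.p.1 on $\Omega_1$, either $J\le2K$ eventually or $J>K$ eventually.

In the next two steps we start at a deterministic time and stop just before the inequalities in use are first violated. They are all predictable, and a countable union covers all starting times.

### Step 2. The case $J\le2K$ eventually

By (C.1), $\sum\psi^2<\infty$, and so $x(t)\to0$. Since $w$ eventually increases to infinity,

$$J(t)=\sum_{s\le t}\psi(s)^2w(s)/w(t)\to0 .$$

Thus $a\to\infty$. The ratio $x(t)/x(t-1)$ is conditionally uniform on an interval of half-length

$$M=\sigma a\,|\sin x(t-1)/x(t-1)| .$$

Eventually $M\ge4$, and then

$$E_{t-1}|x(t)/x(t-1)|^{-1/2}\le2M^{-1/2}\le1 .$$

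The stopped process $|x(t)|^{-1/2}$ is a nonnegative supermartingale and is therefore bounded w.p.1. This contradicts $x(t)\to0$.

### Step 3. The case $J>K$ eventually

Each step is now at most $|\sin\theta(t-1)|/2$, so no multiple of $\pi$ is crossed. By symmetry we may assume that $0<\theta<\pi$. Then $\theta(t)$ is a bounded supermartingale. Its conditional variances have a finite sum, so $\sum k^2<\infty$.

Put $Y(t)=\theta(t)(w(t)J(t))^{1/2}$, and note that

$$w(t)J(t)=\frac{w(t-1)J(t-1)}{1-\psi^2/J(t)}. \tag{C.2}$$

On $(0,\pi)$ we have $\sin\theta\,(1-\cos\theta)\ge\tfrac12\theta\sin^2\theta$. Also $1/J\le2a$, $1/J-a\le2a^2$ and $\psi^2/J\le1/4$. Therefore

$$E_{t-1}Y(t)\le Y(t-1)\left(1-\tfrac12a\psi^2\right)\left(1-\psi^2/J\right)^{-1/2}\le Y(t-1)(1+5k^2).$$

Thus $Y(t)/\prod_{s\le t}(1+5k(s)^2)$ is a nonnegative supermartingale, and it at most doubles in one step. Stopping it at successively higher levels shows that its conditional variances have a finite sum w.p.1. The product converges, so $\sum k^2wJ<\infty$.

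Now $\psi^2/J\le4k^2J$, and $w$ is bounded away from zero. Hence $\sum\psi^2/J<\infty$, and $wJ$ is bounded by (C.2). Since $w\to\infty$, we get $J\to0$, a contradiction.

Both cases have probability zero, and the theorem follows. □
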